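# Exact Factorization for Schur Multipliers of Quasi-Banach Schatten Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Schur multiplier of the Schatten class $S_p$ is a kernel that acts boundedly on $S_p$ by entrywise multiplication. For $p=1$, Grothendieck's theorem identifies these kernels with the inner products of two bounded families of vectors. For $0<p<1$, earlier work gives sufficient conditions and treats special kernels, but leaves the general description open. We give that description: $A$ is a multiplier if and only if $A(i,j)=\langle Ta_i,b_j\rangle$ for vectors of norm at most one and an operator $T\in S_{p/(1-p)}$. The multiplier norm is the least possible norm of $T$. The proof adapts a construction from the sampling of nonsymmetric determinantal point processes, in which a positive semidefinite kernel dominates the minors of a nonsymmetric one. We also describe all completely bounded maps on $S_p$, and show that Grothendieck's inequality extends to $p<1$ with a sharp logarithmic loss. As applications, we characterize the operator Lipschitz functions on $S_p$ and the translation-invariant multipliers on every group.

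## 1 Introduction

A Schur multiplier of $S_p$ is a kernel $A$ for which the entrywise product $Z\mapsto A\circ Z$ is bounded in the Schatten $p$-norm. Multipliers appear in perturbation theory (Peller, 1985), harmonic analysis on groups (Pisier, 2001) and discrepancy theory (Matoušek et al., 2020). For $p=1$, these uses rest on Grothendieck's theorem that the multipliers are the kernels $\langle a_i,b_j\rangle$ with bounded $a_i$ and $b_j$ (Pisier, 2001, Chapter 5). Its usual proof is a separation argument, which is unavailable for $p<1$ because $S_p$ is not locally convex.

Aleksandrov & Peller (2002; 2020) developed the theory for $p<1$. They described the Toeplitz multipliers, proved that multipliers are completely bounded, and gave sufficient conditions of tensor-product type. To our knowledge, no condition of this type was known to be necessary. We supply the missing factorization theorem. Throughout,
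$$0<p<1,\qquad r:=\frac{p}{1-p},\qquad\text{so that}\qquad \frac1p=1+\frac1r .$$
Table 1 sets the following contributions beside the classical case.

- **Dominated minors (Section 3):** A kernel is a multiplier whenever its minors are dominated, in the sense of Han et al. (2022), by those of positive semidefinite (PSD) multipliers.
- **Exact factorization (Section 4):** Every multiplier is dominated in this way, with no loss in norm. This gives the factorization through $S_r$, and a similar description of completely bounded maps.
- **Rank-one expansions (Section 5):** Every multiplier is a series of bounded rank-one kernels with coefficients in $\ell^q$ for all $q>p$. At $q=p$, the loss for rank $N$ is of order exactly $\log N$.
- **Applications (Section 6):** Operator Lipschitz functions on $S_p$ are continuously differentiable, and their estimates transfer to every semifinite von Neumann algebra. Invariant multipliers on a group have an explicit norm formula.

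**Table 1:** The sequence $t$ consists of the coefficients in Theorems 2 and 3.

| | $p=1$ (classical) | $0<p<1$ (this paper) |
|---|---|---|
| Multipliers and completely bounded maps | $t\in\ell^\infty$ | $t\in\ell^r$ |
| Minors dominated by PSD multipliers | necessary only | necessary and sufficient |
| Loss in rank-one expansions at rank $N$ | $O(1)$ | $\Theta_p(\log N)$ |
| Operator Lipschitz functions | not always $C^1$ | always $C^1$ |

## 2 Background

**Notation.** A kernel is a function $A:\mathcal I\times\mathcal J\to\mathbb C$ on arbitrary sets. For finite $I\subseteq\mathcal I$ and $J\subseteq\mathcal J$, we write $A_{I,J}$ for the submatrix, and $A_I:=A_{I,I}$. The quantity $\|Z\|_q$ is the $\ell^q$ quasi-norm of the singular values of $Z$. We say "norm" also when $q<1$. The positive constants $c_p,C_p$ depend only on $p$. Appendix A states the standard results we use.

**Multipliers.** Let $\|A\|_{M_p}$ be the least constant such that $\|A_{I,J}\circ Z\|_p\le\|A\|_{M_p}\|Z\|_p$ for all finite $I,J$ and all $Z$. We write $A\in M_p$ when it is finite.

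**Weights.** Since $\|\cdot\|_p^p$ is subadditive, the singular value decomposition of $Z$ reduces the definition to rank-one $Z$. Also $A\circ(\xi\eta^*)=\operatorname{diag}(\xi)A\operatorname{diag}(\eta)^*$. For a finite matrix this gives the known formula
$$\|A\|_{M_p}=\max_{X,Y}\|X^{1/2}AY^{1/2}\|_p, \tag{1}$$
where $X$ and $Y$ are nonnegative diagonal matrices of trace one (Aleksandrov & Peller, 2002). We call $X$ and $Y$ weights.

**Intuition.** By (1) and Hölder's inequality, a diagonal kernel is a multiplier exactly when its diagonal lies in $\ell^r$. In particular, the infinite identity matrix is not one. We will see that every multiplier is such a diagonal, placed between two bounded families of vectors.

### 2.1 Related Work

**Dominating kernels.** Han et al. (2022) sample from a determinantal point process with nonsymmetric kernel $L$ by rejection. They put the skew-symmetric part of $L$ in Youla form and replace each block $\begin{bmatrix}0&\sigma\\-\sigma&0\end{bmatrix}$ by $\sigma I_2$. Their Theorem 1 says that the resulting PSD kernel $\widehat L$ dominates every principal minor of $L$. For a real matrix $G$ and $L=\begin{bmatrix}0&G\\-G^*&0\end{bmatrix}$, one gets $\widehat L=|G^*|\oplus|G|$, and the theorem reads
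$$|\det G_{I,J}|^2\le\det(|G^*|_I)\det(|G|_J). \tag{2}$$
Their Theorem 2 compares the two normalizers, which here are $\prod_j(1+\sigma_j^2)$ and $\prod_j(1+\sigma_j)^2$. Section 3 uses this comparison, and Section 4 uses the construction of $\widehat L$.

**Extremal weights.** Reading a factorization off an optimality condition is an old device, as in the change of density of Lewis (1978). For $p=1$, maximizers of (1) were used to study factorizations by Cowen et al. (1994).

**Exponents below one.** The sufficiency of our factorization is Hölder's inequality. It is of the same kind as the conditions of Aleksandrov & Peller (2020), and we claim no novelty for it. Those authors also compare their conditions with rank-one expansions having $\ell^p$ coefficients, which Ricard (2018) uses in noncommutative $L_p$ spaces. McDonald & Sukochev (2022) prove that Lipschitz functions in the Besov class $\dot B^{1/p}_{r,p}$ are operator Lipschitz on $S_p$, and that nonconstant periodic functions are not.

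## 3 Multipliers from Dominated Minors

Following (2), we say that PSD kernels $P$ on $\mathcal I$ and $Q$ on $\mathcal J$ *dominate* $A$ if
$$|\det A_{I,J}|^2\le\det(P_I)\det(Q_J)\qquad\text{whenever }|I|=|J|<\infty. \tag{3}$$
Rescaling rows and columns multiplies both sides by the same factor. One dominating pair therefore controls all the weights in (1) at once.

**Proposition 1.** *If $P$ and $Q$ dominate $A$, then*
$$\|A\|_{M_p}^p\le\frac{\|P\|_{M_p}^p+\|Q\|_{M_p}^p}{2\cos(\pi p/2)} .$$

*Proof sketch:* Summing (3) compares the two normalizers at every scale $s>0$. Integrating their logarithms against $s^{-1-p}\,ds$ turns them into Schatten norms. See Appendix B.1.

The restriction $p<1$ is necessary. The triangular kernel $\mathbf 1_{i\le j}$ on $\mathbb N$ has all minors in $\{0,\pm1\}$, so identity kernels dominate it. Identity kernels are multipliers of $S_1$, but the triangular kernel is not (Kwapień & Pełczyński, 1970).

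## 4 Exact Factorization

For the converse we need dominating kernels that are themselves multipliers. Applying (2) directly to $A$ does not achieve this. If $A$ is the direct sum of a row and a column of $N$ ones, then $\|A\|_{M_p}=2^{1/r}$, while $|A^*|$ and $|A|$ both have an entry $\sqrt N$. We apply the construction to a reweighted matrix instead.

### 4.1 Dominating Kernel Construction

Let $A\ne0$ be a finite matrix and let $X,Y$ be positive definite. Take the thin singular value decomposition $G:=X^{1/2}AY^{1/2}=E\Sigma F^*$, with $\Sigma\succ0$. Forming $|G^*|$ and $|G|$ and then removing the weights gives
$$P=X^{-1/2}E\Sigma E^*X^{-1/2},\qquad Q=Y^{-1/2}F\Sigma F^*Y^{-1/2}.$$
Now put $s=\operatorname{tr}\Sigma^p$ and define
$$U=s^{-1/2}X^{-1/2}E\Sigma^{p/2},\qquad V=s^{-1/2}Y^{-1/2}F\Sigma^{p/2},\qquad T=s\,\Sigma^{1-p}. \tag{4}$$
Then
$$A=UTV^*,\qquad P=UTU^*,\qquad Q=VTV^*,\qquad \|T\|_r=s^{1/p}=\|G\|_p. \tag{5}$$
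When the weights maximize (1), all rows of $U$ and $V$ turn out to have norm at most one. We prove this for general convex sets of weights, which Section 4.3 needs.

**Theorem 1.** *Let $A$ be a finite matrix of rank $d\ge1$. Let $\mathcal X,\mathcal Y$ be compact convex sets of PSD matrices of the matching sizes, each containing a positive definite matrix. Then*
$$\max_{X\in\mathcal X,\,Y\in\mathcal Y}\|X^{1/2}AY^{1/2}\|_p=\min\|t\|_r .$$
*The minimum is over all factorizations $A=U\operatorname{diag}(t)V^*$ with $t\in[0,\infty)^d$ such that $\operatorname{tr}(U^*XU)\le1$ and $\operatorname{tr}(V^*YV)\le1$ for all $X\in\mathcal X$, $Y\in\mathcal Y$.*

*Proof sketch:* Use (4) at a maximizing pair. The derivative of $\|G\|_p^p$ as $X$ moves toward $X'$ is a positive multiple of $\operatorname{tr}(U^*X'U)-1$, and it cannot be positive. A perturbation handles singular maximizers. See Appendix B.2.

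### 4.2 Characterization of Multipliers

Our main result follows by taking diagonal weights.

**Theorem 2.** *For any kernel $A$, the following are equivalent.*

*(a) $A\in M_p$.*

*(b) There are a nonincreasing nonnegative sequence $t\in\ell^r$ and functions $a_n$ on $\mathcal I$, $b_n$ on $\mathcal J$ such that, for all $i,j$,*
$$A(i,j)=\sum_{n\ge1}t_n\,a_n(i)\overline{b_n(j)},\qquad \sum_n|a_n(i)|^2\le1,\qquad\sum_n|b_n(j)|^2\le1. \tag{6}$$

*(c) $A$ is dominated by PSD kernels $P,Q\in M_p$.*

*Moreover, $\|A\|_{M_p}=\min\|t\|_r$, and some minimizer has at most $\operatorname{rank}A$ nonzero terms. In (c), one can take $\|P\|_{M_p},\|Q\|_{M_p}\le\|A\|_{M_p}$.*

*Proof sketch:* Theorem 1 gives (6) on finite submatrices. Since $r<\infty$, the tails of these series are uniformly small, so we can pass to a limit. The kernels in (5) give (c), and Proposition 1 closes the cycle. See Appendix B.3.

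The tail of (6) after $k$ terms is at most $t_{k+1}$ in absolute value. The first $k$ terms put every row in a bounded subset of a $k$-dimensional space. This proves the following.

**Corollary 1.** *The rows of a kernel in $M_p$ form a totally bounded subset of $\ell^\infty(\mathcal J)$.*

### 4.3 Completely Bounded Maps

For a linear map $\Phi$ on $S_p(\ell^2)$, let $\|\Phi\|_{cb}$ be the supremum over $k$ of the norm of $\mathrm{id}\otimes\Phi$ on $S_p(\mathbb C^k\otimes\ell^2)$. The next result is the counterpart of the Haagerup–Paulsen–Wittstock theorem for $p=1$ (see Pisier, 2001).

**Theorem 3.** *We have $\|\Phi\|_{cb}<\infty$ if and only if*
$$\Phi(Z)=\sum_n t_nK_nZL_n^*,\qquad \sum_nK_n^*K_n\preceq I,\qquad\sum_nL_n^*L_n\preceq I,$$
*for some nonnegative $t\in\ell^r$. In that case $\|\Phi\|_{cb}=\min\|t\|_r$. Also $\Phi=\sum_{k=0}^3\mathrm i^k\Phi_k$ for completely positive maps $\Phi_k$ with $\|\Phi_k\|_{cb}\le\|\Phi\|_{cb}$.*

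*Proof sketch:* Apply Theorem 1 to the Choi matrix of $\Phi$, with weights $\rho\otimes I$ for density matrices $\rho$. See Appendix B.4.

## 5 Expansions in Bounded Rank-One Kernels

Consider expansions
$$A(i,j)=\sum_{n\ge1}\lambda_nf_n(i)g_n(j),\qquad |f_n|,|g_n|\le1,\qquad\lambda_1\ge\lambda_2\ge\dots\ge0. \tag{7}$$
Subadditivity gives $\|A\|_{M_p}\le\|\lambda\|_p$. For $p=1$ and finite matrices, Grothendieck's inequality says that the best expansion reverses this bound up to a constant. We determine what remains true for $p<1$.

**Theorem 4.** *Every $A\in M_p$ has an expansion (7) with*
$$\Big(\sum_n(n\lambda_n)^r\Big)^{1/r}\le C_p\|A\|_{M_p}.$$
*In particular, $\lambda\in\ell^q$ for all $q>p$. If $N\ge2$ and $\operatorname{rank}A\le N$, the expansion also satisfies $\|\lambda\|_p\le C_p(\log N)\|A\|_{M_p}$. For each $N\ge2$ there is a nonzero $N\times N$ matrix for which every expansion has $\|\lambda\|_p\ge c_p(\log N)\|A\|_{M_p}$.*

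*Proof sketch:* Split (6) into dyadic blocks. A Kashin decomposition into three subspaces writes a block of length $d$ exactly as an average of $3d$ bounded rank-one kernels. This use of Kashin's theorem is a known route to Grothendieck's inequality (see Pisier, 2012). Diagonal matrices give the lower bound. See Appendix B.5.

## 6 Applications

### 6.1 Operator Lipschitz Functions

For $f:\mathbb R\to\mathbb R$, let $\operatorname{Lip}_p(f)$ be the least constant such that
$$\|f(H)-f(H')\|_p\le \operatorname{Lip}_p(f)\|H-H'\|_p$$
for all Hermitian matrices $H,H'$. For exponents in $(1,\infty)$, every Lipschitz function satisfies such an estimate (Potapov & Sukochev, 2011). For exponent one, the criterion is a factorization of the divided difference (Peller, 1985), and $f$ need not be $C^1$ (Kissin & Shulman, 2002).

Write $D_f(x,y)=(f(x)-f(y))/(x-y)$, with $D_f(x,x)=f'(x)$ when the derivative exists.

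**Theorem 5.** *We have $\operatorname{Lip}_p(f)<\infty$ if and only if $f\in C^1(\mathbb R)$ and $D_f$ has a representation (6) with $t\in\ell^r$. In that case:*

1. *$\operatorname{Lip}_p(f)=\min\|t\|_r$.*
2. *$f'$ has the same finite limit at $+\infty$ and $-\infty$.*
3. *For every semifinite von Neumann algebra $(\mathcal M,\tau)$ and all self-adjoint $h,h'\in\mathcal M$ with $h-h'\in L_p(\tau)$,*
$$\|f(h)-f(h')\|_{L_p(\tau)}\le\operatorname{Lip}_p(f)\,\|h-h'\|_{L_p(\tau)} .$$

*Proof sketch:* Corollary 1 forces $D_f$ to be jointly continuous. The reduction (1) to rank-one operators is unavailable in a general algebra, but (6) and operator concavity replace it. See Appendix B.6.

### 6.2 Invariant Multipliers on Groups

**Theorem 6.** *Let $\Gamma$ be any group, let $\varphi:\Gamma\to\mathbb C$, and let $A(g,h)=\varphi(g^{-1}h)$. Then $A\in M_p$ if and only if*
$$\varphi(g)=\sum_\pi d_\pi\operatorname{tr}(c_\pi\pi(g))\qquad\text{with}\qquad\sum_\pi d_\pi\|c_\pi\|_p^p<\infty .$$
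*Here $\pi$ runs over inequivalent finite-dimensional irreducible unitary representations, and $c_\pi$ is a matrix of size $d_\pi=\dim\pi$. The last sum equals $\|A\|_{M_p}^p$.*

*Proof sketch:* By Corollary 1, $\varphi$ is almost periodic. Haar measure on the Bohr compactification then serves as an optimal weight. See Appendix B.7.

For $\Gamma=\mathbb Z$ this recovers the Toeplitz theorem of Aleksandrov & Peller (2002). Amenability is not needed.

## 7 Conclusion

We characterized the Schur multipliers and the completely bounded maps of $S_p$ for $0<p<1$, by constructing a dominating kernel at extremal weights. The method does not reach $p>1$, where the reduction (1) fails. As for exponent one, our criterion for operator Lipschitz functions is a factorization, and we do not identify them with a classical smoothness class. Bounded maps on $S_p$ that are not completely bounded remain to be described.

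## Appendix A: Standard Results

**Norm inequalities** (Fack & Kosaki, 1986). In $S_p$, and in $L_p(\tau)$ for any faithful normal semifinite trace, $\|\cdot\|_p^p$ is subadditive. Hölder's inequality $\|ZW\|_q\le\|Z\|_{q_1}\|W\|_{q_2}$ holds for all positive exponents with $1/q=1/q_1+1/q_2$. The generalized singular values are $1$-Lipschitz in operator norm. By Fatou's lemma, $\|\cdot\|_p$ is therefore lower semicontinuous in operator norm.

**Powers** (Bhatia, 1997, Chapter V). The function $x\mapsto x^p$ is operator monotone and operator concave on $[0,\infty)$.

**Kashin's theorem** (Kashin, 1977; Pisier, 1989, Chapter 6). There is an absolute $\kappa>0$ with the following property. For every $d$, with probability greater than $1/2$, a uniformly random $2d$-dimensional subspace of $\mathbb R^{3d}$ satisfies $\|z\|_{L_1}\ge\kappa\|z\|_{L_2}$ for all its vectors $z$. These norms use the uniform probability measure on the coordinates.

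**Almost periodic functions** (Dixmier, 1977, Chapter 16). A bounded function on a group whose left translates are totally bounded in the supremum norm factors through a continuous function on the Bohr compactification. This is a compact group in which the original group has dense image. Its continuous irreducible representations correspond to the finite-dimensional irreducible unitary representations of the original group.

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Restrict to finite index sets and fix weights $X,Y$. Put
$$G=X^{1/2}AY^{1/2},\qquad P'=X^{1/2}PX^{1/2},\qquad Q'=Y^{1/2}QY^{1/2}.$$
Then $P'$ and $Q'$ dominate $G$. For $s>0$, the Cauchy–Binet formula gives
$$\det(I+s^2GG^*)=\sum_{|I|=|J|}s^{2|I|}|\det G_{I,J}|^2\le\sum_{I,J}s^{|I|+|J|}\det(P'_I)\det(Q'_J).$$
The right side equals $\det(I+sP')\det(I+sQ')$. For $\lambda\ge0$, we have
$$\int_0^\infty\frac{\log(1+s\lambda)}{s^{1+p}}\,ds=\frac{\pi\lambda^p}{p\sin(\pi p)},\qquad \int_0^\infty\frac{\log(1+s^2\lambda^2)}{s^{1+p}}\,ds=\frac{\pi\lambda^p}{p\sin(\pi p/2)}.$$
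Taking logarithms in the determinant inequality and integrating gives
$$\frac{\|G\|_p^p}{\sin(\pi p/2)}\le\frac{\|P'\|_p^p+\|Q'\|_p^p}{\sin(\pi p)}.$$
Now apply (1) to $A$, $P$ and $Q$. ∎

### B.2 Proof of Theorem 1

Let $\nu$ denote the maximum. Since $1/p=1/2+1/r+1/2$, every admissible factorization satisfies
$$\|X^{1/2}AY^{1/2}\|_p\le\|X^{1/2}U\|_2\,\|t\|_r\,\|Y^{1/2}V\|_2\le\|t\|_r. \tag{8}$$
It remains to find one with $\|t\|_r\le\nu$.

Suppose first that all members of $\mathcal X$ and $\mathcal Y$ are positive definite. Choose a maximizing pair $(X,Y)$ and define $U,V,T$ by (4). By (5), $A=UTV^*$ and $\|T\|_r=\nu$.

Fix $X'\in\mathcal X$. For $\theta\in[0,1]$, put
$$X_\theta=(1-\theta)X+\theta X',\qquad B=E^*X^{-1/2}X'X^{-1/2}E.$$
We have $X_\theta^{1/2}AY^{1/2}=X_\theta^{1/2}X^{-1/2}E\Sigma F^*$. The squares of its nonzero singular values are thus the eigenvalues of the $d\times d$ matrix
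$$H_\theta=(1-\theta)\Sigma^2+\theta\,\Sigma B\Sigma .$$
Since $H_0\succ0$, the function $\operatorname{tr}H_\theta^{p/2}$ is differentiable at $0$. It attains its maximum over $[0,1]$ there, so
$$0\ge\frac p2\operatorname{tr}\big(\Sigma^{p-2}(\Sigma B\Sigma-\Sigma^2)\big)=\frac p2\big(\operatorname{tr}(\Sigma^pB)-s\big)=\frac{ps}2\big(\operatorname{tr}(U^*X'U)-1\big).$$
The same argument for $A^*$ gives $\operatorname{tr}(V^*Y'V)\le1$ for all $Y'\in\mathcal Y$. The factorization is therefore admissible.

In general, fix positive definite $X_0\in\mathcal X$ and $Y_0\in\mathcal Y$. For $0<\varepsilon<1$, apply the first case to the sets
$$(1-\varepsilon)\mathcal X+\varepsilon X_0\subseteq\mathcal X,\qquad(1-\varepsilon)\mathcal Y+\varepsilon Y_0\subseteq\mathcal Y .$$
We obtain $U_\varepsilon,V_\varepsilon,t_\varepsilon$ with $\|t_\varepsilon\|_r\le\nu$. These sets contain $X_0$ and $Y_0$, so $U_\varepsilon$ and $V_\varepsilon$ are bounded independently of $\varepsilon$. Also $(1-\varepsilon)\operatorname{tr}(U_\varepsilon^*XU_\varepsilon)\le1$ for all $X\in\mathcal X$, and likewise for $V_\varepsilon$. Any limit point as $\varepsilon\to0$ is the required factorization. ∎

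### B.3 Proof of Theorem 2

**(a) implies (b).** Let $\nu=\|A\|_{M_p}$. Apply Theorem 1 to each nonzero finite submatrix $A_{I,J}$, with the diagonal weights of (1). The trace conditions say that all rows of $U$ and $V$ have norm at most one. After ordering the terms, we obtain (6) on $I\times J$ with $\|t\|_r\le\nu$. In particular $t_n\le\nu n^{-1/r}$, and $t_n=0$ for $n>\operatorname{rank}A$. For a zero submatrix take $t=0$.

Extend the $a_n$ and $b_n$ by zero. By Tychonoff's theorem, all the numbers $t_n,a_n(i),b_n(j)$ converge along a subnet of the finite pairs $(I,J)$, ordered by inclusion. Fatou's lemma preserves $\|t\|_r\le\nu$ and both inequalities in (6). By Cauchy–Schwarz, the tail of each series after $k$ terms is at most $\nu k^{-1/r}$. The identity in (6) therefore passes to the limit.

**(b) implies (a) and (c).** The estimate (8) also holds when $t$ has infinitely many terms. It gives $\|A\|_{M_p}\le\|t\|_r$, which completes the norm formula. Define the PSD kernels
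$$P(i,i')=\sum_nt_na_n(i)\overline{a_n(i')},\qquad Q(j,j')=\sum_nt_nb_n(j)\overline{b_n(j')}.$$
Both have the form (6), so their multiplier norms are at most $\|t\|_r$. Write $U=(a_n(i))_{i,n}$ and $V=(b_n(j))_{j,n}$. The Cauchy–Binet formula gives
$$\det A_{I,J}=\sum_{|R|=|I|}\Big(\prod_{n\in R}t_n\Big)\det(U_{I,R})\,\overline{\det(V_{J,R})},$$
and Cauchy–Schwarz yields (3).

**(c) implies (a).** This is Proposition 1. ∎

### B.4 Proof of Theorem 3

We prove the upper bound in a form that Appendix B.6 also uses.

**Claim 1.** *Let $K_n,L_n,Z$ belong to a semifinite von Neumann algebra $(\mathcal M,\tau)$, with $\sum K_n^*K_n\preceq1$, $\sum L_n^*L_n\preceq1$ and $Z\in L_p(\tau)$. Then, for nonnegative $t\in\ell^r$,*
$$\sum_n\|t_nK_nZL_n^*\|_p^p\le\|t\|_r^p\,\|Z\|_p^p .$$

*Proof of Claim 1.* We may assume that the sum is finite, that all $t_n>0$, and that $\|t\|_r=1$. Put $w_n=t_n^r$, so that $\sum w_n=1$ and $t_n^p=w_n^{1-p}$.

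From the polar decomposition $Z=u|Z|$, set $Z_1=u|Z|^{1/2}$ and $Z_2=|Z|^{1/2}$. Let
$$h_n=Z_1^*K_n^*K_nZ_1,\qquad h_n'=Z_2^*L_n^*L_nZ_2 .$$
Hölder's inequality gives $\|K_nZL_n^*\|_p^p\le\tau(h_n^p)^{1/2}\,\tau((h_n')^p)^{1/2}$. Since $\sum h_n\preceq|Z|$, operator concavity and monotonicity give
$$\sum_nt_n^p\,\tau(h_n^p)=\tau\Big(\sum_nw_n(h_n/w_n)^p\Big)\le\tau\Big(\big(\textstyle\sum_nh_n\big)^p\Big)\le\|Z\|_p^p .$$
The same bound holds for the $h_n'$. Cauchy–Schwarz finishes the proof of the claim.

Applying Claim 1 to $I\otimes K_n$ and $I\otimes L_n$ shows that the series in Theorem 3 converges in $S_p$ and that $\|\Phi\|_{cb}\le\|t\|_r$.

Conversely, let $\nu=\|\Phi\|_{cb}<\infty$. Restrict $\Phi$ to the top-left $m\times m$ corner and compress its values to that corner. Call the resulting map $\Phi^{(m)}$, and let $C=\sum_{i,j\le m}E_{ij}\otimes\Phi^{(m)}(E_{ij})$, where the $E_{ij}$ are matrix units. For density matrices $\rho,\rho'$, the vectors $\xi=\sum_i\rho^{1/2}e_i\otimes e_i$ and $\eta=\sum_j(\rho')^{1/2}e_j\otimes e_j$ have norm one, and
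$$(\rho\otimes I)^{1/2}\,C\,(\rho'\otimes I)^{1/2}=(\mathrm{id}\otimes\Phi^{(m)})(\xi\eta^*).$$
This matrix has $p$-norm at most $\nu$. Theorem 1 gives $C=\sum_nt_nu_nv_n^*$, with $t$ nonincreasing and $\|t\|_r\le\nu$. It also gives $\sum_nu_n^*(\rho\otimes I)u_n\le1$ for all $\rho$, and likewise for the $v_n$.

Define $K_n,L_n$ by $u_n=\sum_ie_i\otimes K_ne_i$ and $v_n=\sum_je_j\otimes L_ne_j$. Comparing blocks gives $\Phi^{(m)}(Z)=\sum_nt_nK_nZL_n^*$. Since $u_n^*(\rho\otimes I)u_n=\operatorname{tr}(\rho^\top K_n^*K_n)$, we get $\sum K_n^*K_n\preceq I$. Likewise $\sum L_n^*L_n\preceq I$.

Let $m\to\infty$ along a subsequence on which each $t_n$ converges and each $K_n,L_n$ converges in the weak operator topology. The inequalities persist by lower semicontinuity. Each entry of $\sum_{n>k}t_nK_nE_{ij}L_n^*$ is at most $\nu k^{-1/r}$ in absolute value, so the limiting series represents $\Phi$ on matrix units. Their span is dense in $S_p$ and both maps are bounded, so the series represents $\Phi$ everywhere.

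Finally, put $R_{n,k}=(K_n+\mathrm i^kL_n)/2$ and $\Phi_k(Z)=\sum_nt_nR_{n,k}ZR_{n,k}^*$. Then $\sum_nR_{n,k}^*R_{n,k}\preceq I$, and polarization gives $\Phi=\sum_k\mathrm i^k\Phi_k$. ∎

### B.5 Proof of Theorem 4

**Claim 2.** *For every $d$ there are maps $\alpha,\beta$ from the unit ball of $\mathbb C^d$ to $\mathbb C^{3d}$, with all coordinates bounded by $1/\kappa$, such that*
$$\langle a,b\rangle=\frac1{3d}\sum_{k=1}^{3d}\alpha_k(a)\overline{\beta_k(b)} .$$

*Proof of Claim 2.* By Kashin's theorem and a union bound, there is an orthogonal decomposition $\mathbb R^{3d}=W_0\oplus W_1\oplus W_2$ into $d$-dimensional spaces such that Kashin's inequality holds on both $W_0\oplus W_1$ and $W_0\oplus W_2$. Identify $\mathbb R^d$ isometrically with $W_0\subset L_2$.

For $a\in W_0$, the functional $\langle\cdot,a\rangle$ on $W_0\oplus W_2$ has norm at most $\|a\|/\kappa$ with respect to the $L_1$ norm. By Hahn–Banach it is represented by a vector $\alpha(a)$ with $\|\alpha(a)\|_\infty\le\|a\|/\kappa$. The difference $\alpha(a)-a$ is orthogonal to $W_0\oplus W_2$, so $\alpha(a)\in a+W_1$. In the same way we get $\beta(b)\in b+W_2$. Hence $\langle\alpha(a),\beta(b)\rangle_{L_2}=\langle a,b\rangle$. For complex vectors, apply these maps to the real and imaginary parts separately. This proves the claim.

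**Upper bounds.** Take an optimal representation (6) with at most $\operatorname{rank}A$ nonzero terms. Its terms with $2^\ell\le n<2^{\ell+1}$ sum to $t_{2^\ell}$ times an inner product of vectors in the unit ball of $\mathbb C^{2^\ell}$. By Claim 2, this block is a sum of $3\cdot2^\ell$ terms of the form (7), each with coefficient $\kappa^{-2}t_{2^\ell}/(3\cdot2^\ell)$.

List the blocks in order. The coefficients are nonincreasing, and block $\ell$ occupies positions $n<6\cdot2^\ell$. Therefore
$$\sum_n(n\lambda_n)^r\le3(2\kappa^{-2})^r\sum_{\ell\ge0}2^\ell t_{2^\ell}^r\le6(2\kappa^{-2})^r\|t\|_r^r .$$
By monotonicity $\lambda_n=O(n^{-1-1/r})=O(n^{-1/p})$, so $\lambda\in\ell^q$ for $q>p$. If $\operatorname{rank}A\le N$, there are fewer than $6N$ nonzero terms, and Hölder's inequality gives
$$\|\lambda\|_p\le\|(n\lambda_n)_n\|_r\sum_{n<6N}\frac1n\le C_p(\log N)\|A\|_{M_p}.$$

**Lower bound.** Let $A=\operatorname{diag}(n^{-1/r})_{n\le N}$, so that $\|A\|_{M_p}\le(1+\log N)^{1/r}$. Take any expansion (7), and let $2k\le N$. In trace norm, the leading $2k\times2k$ block of $A$ is at distance at least $k(2k)^{-1/r}$ from the matrices of rank at most $k$. On this block, each kernel $f_n(i)g_n(j)$ has trace norm at most $2k$. Thus
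$$\sum_{n>k}\lambda_n\ge\tfrac12(2k)^{-1/r}.$$
Take $k=2^j$, group the sum dyadically, and raise to the power $p$. Since $p/r=1-p$, we get
$$\frac12\le2^{j(1-p)}\sum_{\ell\ge j}(2^\ell\lambda_{2^\ell})^p .$$
Summing over $0\le j<\lfloor\log_2N\rfloor$ gives
$$\frac{\lfloor\log_2N\rfloor}2\le\frac1{1-2^{p-1}}\sum_\ell2^\ell\lambda_{2^\ell}^p\le\frac{2\|\lambda\|_p^p}{1-2^{p-1}} .$$
So $\|\lambda\|_p\ge c_p(\log N)^{1/p}$. The identity $1/p=1+1/r$ completes the proof. ∎

### B.6 Proof of Theorem 5

**Necessity.** Let $\nu=\operatorname{Lip}_p(f)<\infty$. The scalar case shows that $f$ is Lipschitz. For disjoint finite sets $I,J\subset\mathbb R$, put
$$H=\operatorname{diag}(I)\oplus\operatorname{diag}(J),\qquad B=\begin{bmatrix}0&W\\-W^*&0\end{bmatrix}.$$
Comparing $H$ with $e^{\varepsilon B}He^{-\varepsilon B}$ and letting $\varepsilon\to0$ gives $\|[f(H),B]\|_p\le\nu\|[H,B]\|_p$. The nonzero blocks of $[H,B]$ are $Z=((x-y)W_{xy})$ and $Z^*$. Those of $[f(H),B]$ are $D_f\circ Z$ and its adjoint. Since $Z$ is arbitrary, $D_f$ has multiplier norm at most $\nu$ on every product of two disjoint subsets of $\mathbb R$.

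Let $g_x=D_f(x,\cdot)\in L^\infty(\mathbb R)$, which is continuous away from $x$. Apply Corollary 1 on $(\mathbb R\setminus\mathcal J)\times\mathcal J$, with $\mathcal J$ countable and dense. It shows that $\{g_x:x\notin\mathcal J\}$ is totally bounded in $L^\infty$. Two disjoint choices of $\mathcal J$ give the same for $\{g_x:x\in\mathbb R\}$.

If $x_k\to x$, then $g_{x_k}\to g_x$ almost everywhere. By total boundedness, the convergence holds in norm. For $x'\ne x$, the function $g_{x'}$ is continuous at $x$, so the oscillation of $g_x$ at $x$ is at most $2\|g_x-g_{x'}\|_\infty$. Letting $x'\to x$ shows that $f'(x)$ exists.

Thus $x\mapsto g_x$ is norm continuous with values in the bounded continuous functions. Hence $D_f$ is jointly continuous and $f\in C^1$. By continuity we may drop the disjointness of $I$ and $J$. So $\|D_f\|_{M_p}\le\nu$ on $\mathbb R\times\mathbb R$, and Theorem 2 gives (6) with $\|t\|_r\le\nu$.

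**The limit at infinity.** Since $f$ is Lipschitz, $g_x(y)-g_x(0)\to0$ as $|x|\to\infty$, for each fixed $y$. Every norm limit point of $g_x$ as $|x|\to\infty$ is therefore constant. Any two such constants agree, because $g_x(x')=g_{x'}(x)$. By total boundedness, $g_x$ converges uniformly to this constant, and so $f'(x)=g_x(x)$ converges to it.

**Sufficiency and transfer.** Suppose that $f\in C^1$ and $\nu'=\|D_f\|_{M_p}<\infty$. Choose self-adjoint $h_k,h_k'\in\mathcal M$ with finite spectra, within $1/k$ of $h,h'$ in operator norm. Apply Theorem 2 to $D_f$ on the product of these spectra, and define the finite sum
$$\Psi_k(z)=\sum_nt_n\,a_n(h_k)\,z\,b_n(h_k')^* .$$
Expanding in spectral projections gives $\Psi_k(h_k-h_k')=f(h_k)-f(h_k')$.

The operators $a_n(h_k)$ form a contractive row, and the operators $b_n(h_k')^*$ form a contractive column. Hence $\|\Psi_k(z)\|_\infty\le\nu'\|z\|_\infty$. It follows that $\Psi_k(h-h')\to f(h)-f(h')$ in operator norm.

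Claim 1 gives $\|\Psi_k(h-h')\|_p\le\nu'\|h-h'\|_p$. By lower semicontinuity,
$$\|f(h)-f(h')\|_p\le\nu'\|h-h'\|_p .$$
For matrix algebras this says $\operatorname{Lip}_p(f)\le\nu'$. Together with the necessity part, we get $\operatorname{Lip}_p(f)=\nu'=\min\|t\|_r$. ∎

### B.7 Proof of Theorem 6

Suppose $\varphi$ has the stated form. The series converges uniformly, since $\sum d_\pi\|c_\pi\|_p^p<\infty$ implies $\sum d_\pi\|c_\pi\|_1<\infty$. With singular value decompositions $c_\pi=\sum_k\sigma_{\pi,k}\xi_{\pi,k}\eta_{\pi,k}^*$, we have
$$A(g,h)=\sum_{\pi,k}d_\pi\sigma_{\pi,k}\,\langle\pi(h)\xi_{\pi,k},\pi(g)\eta_{\pi,k}\rangle. \tag{9}$$
Each inner product has the form (6) with $d_\pi$ coefficients equal to one, so its multiplier norm is at most $d_\pi^{1/r}$. Subadditivity and $p(1+1/r)=1$ give $\|A\|_{M_p}^p\le\sum_\pi d_\pi\|c_\pi\|_p^p$.

Conversely, let $A\in M_p$. Its rows are the left translates of $\varphi$. By Corollary 1, $\varphi$ comes from a continuous function $\tilde\varphi$ on the Bohr compactification $\bar\Gamma$. By density, the kernel $\tilde\varphi(g^{-1}h)$ on $\bar\Gamma$ has the same multiplier norm as $A$. Let $R$ be its integral operator on $L^2(\bar\Gamma)$, with Haar probability measure.

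Approximate the kernel uniformly by step kernels, using finite Borel partitions with one sample point in each cell. The nonzero singular values of each step operator are those of a weighted submatrix as in (1), where the weights are the measures of the cells. Lower semicontinuity gives $\|R\|_p\le\|A\|_{M_p}$.

Let $\tilde\varphi=\sum_\pi d_\pi\operatorname{tr}(c_\pi\pi(\cdot))$ be the Peter–Weyl expansion in $L^2$, whose coefficients are unique. By Schur orthogonality, expanding the inner products in (9) in coordinates gives a singular value decomposition of $R$. Each $\sigma_{\pi,k}$ occurs in it $d_\pi$ times. Therefore
$$\sum_\pi d_\pi\|c_\pi\|_p^p=\|R\|_p^p\le\|A\|_{M_p}^p .$$
The expansion thus converges uniformly and equals $\tilde\varphi$ everywhere. Restricting to $\Gamma$ gives the stated form, and the two inequalities give the norm formula. ∎
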